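# When Constraints Couple Gaussian Processes: Nearly Tight Regret for Matérn Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian process combinatorial bandit, the arms form $C$ subsets whose payoff functions are independent Gaussian processes, and known constraints determine which arms can be pulled together. We ask how much regret the constraints can add. We consider additive rewards, a Matérn kernel of smoothness $\nu$ on $[0,1]^d$, and arbitrary fixed constraints that allow at most a constant number $m$ of arms per subset. We give an algorithm whose Bayesian regret over $N$ rounds is[1]

$$\tilde{\mathcal O}\big(C\sqrt N\big)\ \text{ if }\nu\ge d,\qquad \tilde{\mathcal O}\Big(\min\Big\{C^{\frac{3\nu+d}{4\nu}}\sqrt N,\ CN^{\frac{\nu+d}{3\nu+d}}\Big\}\Big)\ \text{ if }\nu<d.$$

Both rates improve polynomially on the information-gain bound $\tilde{\mathcal O}(CN^{(\nu+d)/(2\nu+d)})$. In the worst case over the constraints and up to logarithms, the first rate is optimal for every $m$. The second is optimal whenever $m\ge(\lfloor\nu\rfloor+1)^{d+1}$, hence for every $m$ if $\nu<1$. Under the same condition on $m$, Thompson sampling is polynomially suboptimal for every $\nu$. The results are statistical, and our algorithm is not computationally efficient.

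[1] The notation $\tilde{\mathcal O}$ hides powers of $\log(MN)$, where $M$ is the number of arms. It also hides constants depending on $d$, $m$, the kernel and the noise variance.

## 1. Introduction

In a Combinatorial Multi-Armed Bandit (CMAB), a learner repeatedly pulls a feasible set of arms, called a *super-arm*, and sees a noisy payoff for each arm in it (Chen et al., 2013). When the arms are many, learning is possible only if an observation on one arm says something about the others. Accabi et al. (2018) model this by splitting the arms into $C$ subsets and placing a Gaussian Process (GP) prior on each. They call the resulting setting GP-CMAB. Their leading example is an advertising campaign with $C$ subcampaigns, each of which needs a bid and a daily budget, under a cap on the total spend (Nuara et al., 2018).

Without constraints across the subsets, such a problem is a collection of $C$ separate GP bandits, and the natural target for the regret is $C\sqrt N$. Constraints complicate matters, because a small error in one subset may send the best super-arm to a distant and unexplored region of all the others. Existing analyses deal with this by paying for learning every payoff function everywhere. For a sum of payoffs they give $\tilde{\mathcal O}(C\sqrt{N\gamma_N})$, where $\gamma_N$ is the maximum information gain of one GP (Nika et al., 2025; Sandberg et al., 2025). For Matérn kernels this exceeds $C\sqrt N$ by a power of $N$. To our knowledge, it was not known whether any part of the excess is a real cost of the constraints.

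We determine this cost, up to logarithms, for additive rewards and super-arms with at most $m$ arms per subset. If $\nu\ge d$, regret $\tilde{\mathcal O}(C\sqrt N)$ is attainable under all such constraints. If $\nu<d$ and $m\ge(\lfloor\nu\rfloor+1)^{d+1}$, some constraints force polynomially larger regret, and we identify its joint dependence on $C$ and $N$. Our algorithm, *Gaussian Combinatorial Commitment* (GCC), permanently discards regions that may well contain the optimum. Thompson sampling keeps exploring these regions, and under the same condition on $m$ we show that it misses the optimal rate for every Matérn kernel.

## 2. The GP-CMAB Setting

A problem has a set $\mathcal D$ of $M$ arms, partitioned into nonempty subsets $\mathcal D_1,\dots,\mathcal D_C$. The arms of each subset are distinct points of its own copy of $[0,1]^d$. The payoff functions $\mu_i:\mathcal D_i\to\mathbb R$ are drawn once, and we write $\mu(a)=\mu_i(a)$ for $a\in\mathcal D_i$.

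The learner knows the prior, the horizon $N\ge2$, and a nonempty family $\mathcal S\subseteq2^{\mathcal D}$ of super-arms. At round $t$, a policy $\mathfrak U$ draws $S_t\in\mathcal S$ from a distribution that depends on the history $\mathcal H_{t-1}$ of past choices and observations. For each $a\in S_t$, it then observes $\mu(a)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is known.

**Assumption 1 (Matérn prior)** *The functions $\mu_1,\dots,\mu_C$ are independent centered GPs with a common Matérn kernel $k$ of smoothness $\nu>0$, normalized so that $k(x,x)=1$.*

**Assumption 2 (Additive reward, bounded load)** *The expected reward of $S$ is $r_\mu(S):=\sum_{a\in S}\mu(a)$, and $|S\cap\mathcal D_i|\le m$ for all $S\in\mathcal S$ and all $i$.*

Nothing else is required of $\mathcal S$. Choosing one arm per subset under a knapsack constraint is an example with $m=1$. For a nonempty family $\mathcal X\subseteq\mathcal S$, let $F(\mathcal X):=\max_{S\in\mathcal X}r_\mu(S)$.

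**Definition 1 (Bayesian regret)** *The regret of a policy is*

$$\mathcal R_N(\mathfrak U):=\mathbb E\sum_{t=1}^N\big(F(\mathcal S)-r_\mu(S_t)\big),$$

*where the expectation is over the prior, the noise and the policy.*

The benchmark is the exact optimum. We write $A\lesssim B$ if $A\le\kappa B$ for a constant $\kappa$ depending only on $d$, $m$, $k$ and $\sigma$, and $A\asymp B$ if this holds in both directions. We also write $[n]:=\{1,\dots,n\}$ and $x_+:=\max\{x,0\}$, and set

$$p:=\frac d\nu,\qquad L:=\log(3MN),\qquad u_*:=\min\big\{\sqrt C,\ N^{1/(p+3)}\big\},\qquad \Psi:=C\sqrt N\,u_*^{(p-1)_+/2}.\tag{1}$$

The quantity $\Psi$ is the rate displayed in the abstract.

## 3. Gaussian Processes at Small Scales

The Matérn kernel has a spectral density $\varrho(\lambda)\asymp(1+|\lambda|^2)^{-\nu-d/2}$. Its reproducing kernel Hilbert space therefore has norm $\|f\|_k^2\asymp\int(1+|\lambda|^2)^{\nu+d/2}|\hat f(\lambda)|^2d\lambda$ (Rasmussen and Williams, 2006). Let $\varphi(x)$ be the function $\lambda\mapsto e^{\mathrm i\lambda\cdot x}$ in $L^2(\varrho)$, viewed as a real Hilbert space. Then $\langle\varphi(x),\varphi(x')\rangle=k(x,x')$.

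On a cube of side $\ell$, the process behaves like a polynomial plus a fluctuation of size $\ell^\nu$. The following standard estimates, proved in Appendix A.1, make this precise.

**Lemma 1** *(a) On every cube of side $\ell$ there is an $L^2(\varrho)$-valued polynomial $\varphi^\circ$ of degree at most $\lfloor\nu\rfloor$ with $\|\varphi(x)-\varphi^\circ(x)\|\lesssim\ell^\nu$.*

*(b) Fix a smooth compactly supported function $\psi$. If $\ell\le1$ and the functions $\psi_l:=\psi((\cdot-x_l)/\ell)$ have disjoint supports, then $\|\sum_lc_l\psi_l\|_k^2\lesssim\ell^{-2\nu}\sum_lc_l^2$. The constant also depends on $\psi$.*

Given any history, the $\mu_i$ remain independent and Gaussian, with the usual GP regression mean and covariance. We use three further classical facts. For the first two, see Boucheron et al. (2013, Theorems 5.5 and 13.4).

**Concentration.** Let $Y$ be the maximum of finitely many jointly Gaussian variables with variances at most $v$. Then $\mathbb Ee^{x(Y-\mathbb EY)}\le e^{x^2v/2}$ for all real $x$. Hence $\operatorname{Var}Y\le v$ and, by Jensen's inequality, every event $E$ of positive probability satisfies

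$$\big|\mathbb E[Y\mid E]-\mathbb EY\big|\le\sqrt{2v\log(1/\mathbb P(E))}.\tag{2}$$

**Sudakov's inequality.** There is an absolute constant $\chi\in(0,1]$ such that centered jointly Gaussian variables with $\mathbb E(Z_l-Z_{l'})^2\ge\varsigma^2/2$ for all $l\ne l'$ satisfy

$$\mathbb E\max_{l\le n}Z_l\ge\chi\varsigma\sqrt{\log n}.\tag{3}$$

**Shifts.** The Cameron–Martin formula and Hölder's inequality give, for every measurable set $E$ of payoff functions, every $f$ with $\|f\|_k<\infty$ and every $x>1$,

$$\mathbb P(\mu_i+f\in E)\le\mathbb P(\mu_i\in E)^{1-1/x}\,e^{(x-1)\|f\|_k^2/2}.\tag{4}$$

## 4. The GCC Algorithm

GCC works in stages and maintains a shrinking family $\mathcal X_j$ of super-arms. When $1/w$ is an integer, partition $[0,1]^d$ into cubes of side $w$. A *cell of width $w$* is a nonempty intersection of one such cube with one subset $\mathcal D_i$, so there are at most $M$ cells. For a set $A$ of cells, $\mathcal X[A]$ denotes the members of $\mathcal X$ that lie in the union of those cells.

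The algorithm uses the tolerance $\varepsilon:=\Psi/(CN)\in[N^{-1/2},1)$ and has $J:=\lceil\log_2(1/\varepsilon)\rceil\le L$ stages. The parameters of stage $j$ are

$$s_j:=2^{-j},\qquad v_j:=m^2Cs_j^2,\qquad b_j:=2\sqrt{mCL\,v_j},$$

$$h_j:=8mL^2s_j\min\{\sqrt C,\ s_j/\varepsilon\},\qquad w_j:=1\big/\max\big\{1,\lfloor(h_j\sqrt L)^{-1/\nu}\rfloor\big\}.\tag{5}$$

Below, $\hat r(S)$ is the current posterior mean of $r_\mu(S)$. The algorithm stops as soon as $N$ rounds have been played.

**Algorithm 1: GCC**

> **Data:** super-arms $\mathcal S$, kernel $k$, noise variance $\sigma^2$, horizon $N$
>
> 1. Set $\mathcal X_0:=\mathcal S$.
> 2. **For** $j=0,\dots,J-1$, execute Lines 3–5.
> 3. *Commit.* Among the sets $A$ of cells of width $w_j$ with $\mathcal X_j[A]\neq\emptyset$, let $A_j$ maximize $\mathbb E[F(\mathcal X_j[A])\mid\text{history}]-\varepsilon|A|$.
> 4. *Eliminate.* Set $\mathcal X_{j+1}:=\{S\in\mathcal X_j[A_j]:\hat r(S)\ge\max_{S'\in\mathcal X_j[A_j]}\hat r(S')-2b_j\}$.
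> 5. *Explore.* While $r_\mu(S)$ has posterior variance above $v_{j+1}$ for some $S\in\mathcal X_{j+1}$, pull such an $S$.
> 6. Pull any member of $\mathcal X_J$ in all remaining rounds.

Lines 4 and 5 are a form of phased elimination. Line 3 is the new step. It charges a price $\varepsilon$ for every cell that is kept, and weighs this price against the expected value of the best surviving super-arm. It makes no attempt to retain the optimum with high probability.

## 5. Finite-Time Regret Analysis

Throughout this section, Assumptions 1 and 2 are in force and $m_0:=(\lfloor\nu\rfloor+1)^{d+1}$. The three theorems are proved in Appendices A.2–A.4.

**Theorem 1 (Upper bound)** *For all $\nu>0$, $d\ge1$ and $m\ge1$, and on every GP-CMAB problem,*

$$\mathcal R_N(\mathrm{GCC})\lesssim L^{5(1+p)/2}\,\Psi.$$

**Theorem 2 (Lower bound)** *Let $C\ge1$ and $N\ge2$.*

*(a) For all $\nu$, $d$ and $m$, there is a problem with $M=2C$ on which every policy has $\mathcal R_N(\mathfrak U)\gtrsim C\sqrt N$.*

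*(b) If $\nu<d$ and $m\ge m_0$, there is a problem with $M\lesssim CN$ on which every policy has*

$$\mathcal R_N(\mathfrak U)\gtrsim\frac{\Psi}{\log^{p/2}(2C)}.$$

Consequently, when $m\ge m_0$, **regret $\tilde{\mathcal O}(C\sqrt N)$ is attainable under all constraints if and only if $\nu\ge d$.** The table gives three examples with one arm per subset. In each, Theorems 1 and 2 match up to logarithms.

| $d$ | $\nu$ | Information-gain bound | Optimal worst-case rate |
|---|---|---|---|
| 2 | 5/2 | $CN^{9/14}$ | $C\sqrt N$ |
| 1 | 1/2 | $CN^{3/4}$ | $\min\{C^{5/4}\sqrt N,\ CN^{3/5}\}$ |
| 2 | 1/2 | $CN^{5/6}$ | $\min\{C^{7/4}\sqrt N,\ CN^{5/7}\}$ |

By Thompson sampling (TS) we mean the policy that draws all payoffs jointly from the posterior and pulls an exactly optimal super-arm for the draw.

**Theorem 3 (Thompson sampling)** *For all $\nu>0$, $d\ge1$, $m\ge m_0$, $C\ge1$ and $N\ge2$, there is a problem with $M\lesssim CN$ on which*

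$$\mathcal R_N(\mathrm{TS})\gtrsim\frac{\min\big\{C^{1+p/4}\sqrt N,\ CN^{(p+1)/(p+2)}\big\}}{\log^{p/2}(2C)}.$$

For $C\ge N^{2/(p+2)}$, this is the information-gain bound up to logarithms. That bound is thus tight for TS, although GCC beats it by a power of $N$.

The exponents have an informal explanation. Suppose that each subset has been narrowed to a region over which its payoff varies by $su$, and that we learn the region to precision $s$. It contains about $u^p$ effectively independent sites. Learning them takes $u^p/s^2$ rounds, each with regret $Cs$. Committing to a smaller region then costs only $Cs/u$ per round, and almost nothing once $u$ exceeds $\sqrt C$. Equating $Cu^p/s$ with $NCs/u$ gives regret $C\sqrt N\,u^{(p-1)/2}$. The conditions $u\le\sqrt C$ and $su\le1$ amount to $u\le u_*$. The main work in the proofs is to show that $Cs/u$ is the correct worst-case price of commitment.

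## 6. Related Works

Accabi et al. (2018) introduce the GP-CMAB setting and state information-gain bounds for an optimistic policy and a sampling policy. They allow monotone Lipschitz rewards and approximation oracles, which we do not treat. Their bounds carry the Lipschitz constant in the supremum norm, which is of order $C$ for a sum. Nika et al. (2025) and Sandberg et al. (2025) extend the method of Srinivas et al. (2010) to combinatorial problems with changing arms. In our setting their analyses give $\tilde{\mathcal O}(C\sqrt{N\gamma_N})$, with $\gamma_N=\tilde{\mathcal O}(N^{d/(2\nu+d)})$ (Vakili et al., 2021; Iwazaki, 2025).

For a single GP and one arm per round, the information gain is known to be avoidable. Scarlett (2018) treats smooth processes in dimension one. Iwazaki (2025) and Takeno and Iwazaki (2026) obtain $\tilde{\mathcal O}(\sqrt N)$ with high probability, the latter for all $\nu>2$. Zheng (2026) obtains this rate in expectation for $\nu>2$ by bounding the expected number of near-optimal cells. Grill et al. (2018) count near-optimal points of Brownian motion, and Ota (2026) bounds the diameter of the near-optimal set of a general GP. The counting step in our Lemma 2 is of the same kind, and is also in the spirit of the isolation lemmas of Mulmuley et al. (1987) and Beier and Vöcking (2006). These works do not address the dependence of the regret on the number of coupled GPs.

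Russo and Van Roy (2022) show that aiming at a satisfactory action can be much cheaper than identifying an optimal one, and Line 3 follows that principle. Zhang and Combes (2021) show that combinatorial TS can have very large frequentist regret. Theorem 3 concerns Bayesian regret under the correct prior.

Several of our tools come from elsewhere. Lemma 3 adapts the fingerprint-and-container idea of Kleitman and Winston (1982), with a random bonus in the role of a selector process (see Park and Pham, 2024). Lemma 4 combines the partitioning of Janz et al. (2020) with the projection argument of Vakili et al. (2021). The lower bound uses local bumps, as Scarlett et al. (2017) do, together with standard properties of random codes. Its value landscape is modeled on the random energy model of Derrida (1981).

## 7. Conclusions

For additive rewards and at most $m$ arms per subset, we bounded the Bayesian regret of $C$ Matérn GPs coupled by arbitrary constraints. The bound is optimal in the worst case, up to logarithms, if $\nu\ge d$ or $m\ge m_0$. For $m\ge m_0$, constraints can raise the regret polynomially above $C\sqrt N$ exactly when $\nu<d$.

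Three questions remain open. Line 3 searches over sets of cells, and we do not know whether an oracle-efficient policy attains the same rate. For $1\le\nu<d$ and $m<m_0$, Theorem 1 holds but we have no matching lower bound. Finally, our hard constraints are codes, and structured families such as knapsacks may be easier.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

(a) Let $x_0$ be the center of the cube and let $q:=\lfloor\nu\rfloor+1>\nu$. Define

$$\varphi^\circ(x)(\lambda):=\mathbf 1\{|\lambda|\le1/\ell\}\,e^{\mathrm i\lambda\cdot x_0}\sum_{n<q}\frac{(\mathrm i\lambda\cdot(x-x_0))^n}{n!}.$$

Taylor's theorem and the bound $\varrho(\lambda)\lesssim|\lambda|^{-2\nu-d}$ give

$$\|\varphi(x)-\varphi^\circ(x)\|^2\lesssim\int_{|\lambda|\le1/\ell}(\ell|\lambda|)^{2q}\varrho(\lambda)\,d\lambda+\int_{|\lambda|>1/\ell}\varrho(\lambda)\,d\lambda\lesssim\ell^{2\nu}.$$

(b) Fix an integer $n\ge\nu+d/2$. For $\ell\le1$ we have $(1+|\lambda|^2)^{\nu+d/2}\le\ell^{-2\nu-d}(1+\ell^2|\lambda|^2)^n$. With $f=\sum_lc_l\psi_l$, Plancherel's theorem and the disjointness of the supports give

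$$\|f\|_k^2\lesssim\ell^{-2\nu-d}\sum_{|\gamma|\le n}\ell^{2|\gamma|}\|\partial^\gamma f\|_{L^2}^2\lesssim\ell^{-2\nu}\sum_lc_l^2.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

We first show that a bonus on a sparse random set of cells raises the optimum only slightly under the prior. We then show that, whenever this is the case, a small set of cells retains almost all the value.

A set $\Pi$ of cells is *$\pi$-random* if it contains each cell with probability $\pi$, independently across cells and independently of everything else. Let $n_\Pi(S)$ be the number of cells of $\Pi$ that $S$ meets.

**Lemma 2 (Random bonuses)** *Let $h>0$, and consider cells of width $w$, where $w=1$ or $w^\nu\ge h\sqrt L$. If $\Pi$ is $\pi$-random, then*

$$\mathbb E\max_{S\in\mathcal S}\big[r_\mu(S)+h\,n_\Pi(S)\big]-\mathbb EF(\mathcal S)\lesssim h\pi C.$$

**Proof** Let $\Xi_i$ be the maximum when the bonus is paid only in subsets $1,\dots,i$. It suffices to prove $\mathbb E[\Xi_i-\Xi_{i-1}]\lesssim h\pi$.

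Condition on the payoffs and on $\Pi$ in all subsets other than $i$. Maximizing over the rest of the super-arm gives a fixed function $g$ on $\{S\cap\mathcal D_i:S\in\mathcal S\}$ such that

$$\Xi_{i-1}=\max_T[g(T)+r_\mu(T)],\qquad\Xi_i=\max_T[g(T)+r_\mu(T)+h\,n_\Pi(T)].$$

Call a cell of $\mathcal D_i$ *competitive* if it is met by some $T$ with $g(T)+r_\mu(T)\ge\Xi_{i-1}-mh$. Since $n_\Pi(T)\le m$, a maximizer for $\Xi_i$ meets only competitive cells. Hence $\Xi_i-\Xi_{i-1}$ is at most $h$ times the number of competitive cells in $\Pi$. Being competitive depends only on $\mu_i$, so it remains to show that the expected number of competitive cells is $\lesssim1$. This is trivial if $w=1$.

Otherwise, fix a smooth $\psi\ge0$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-\frac32,\frac32)^d$. For a cell $Q$ whose cube has center $x_Q$, let $f_Q:=2mh\,\psi((\cdot-x_Q)/w)$. Lemma 1(b) gives $\|f_Q\|_k^2\lesssim h^2w^{-2\nu}\le1/L$.

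Let $E_Q$ be the set of payoff functions on $\mathcal D_i$ for which the maximizer in $\Xi_{i-1}$, with ties broken in a fixed order, meets the support of $f_Q$. Each arm lies in at most $3^d$ of these supports, so $\sum_Q\mathbb P(\mu_i\in E_Q)\le3^dm$.

Suppose that $Q$ is competitive. After adding $f_Q$ to $\mu_i$, some $T$ has value at least $\Xi_{i-1}+mh$, while every $T$ avoiding the support of $f_Q$ keeps its value. Thus $\mu_i+f_Q\in E_Q$. Applying (4) with $x=L$,

$$\mathbb P(Q\text{ is competitive})\lesssim\mathbb P(\mu_i\in E_Q)^{1-1/L}\le e\big(\mathbb P(\mu_i\in E_Q)+e^{-L}\big).$$

The last step follows by distinguishing whether the probability exceeds $e^{-L}$. Summing over at most $M\le e^L$ cells completes the proof. ∎

The next lemma holds for any Gaussian law, and we will apply it to the posterior.

**Lemma 3 (Small containers)** *Let $\mu$ have an arbitrary Gaussian law on $\mathbb R^{\mathcal D}$. Let $\mathcal X$ be a nonempty family with $\operatorname{Var}r_\mu(S)\le v$ for all $S\in\mathcal X$. Let $h\ge2L\varepsilon$, and let $\Pi$ be $\pi$-random with $\pi=2L\varepsilon/h$. Define*

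$$\Gamma:=\mathbb E\max_{S\in\mathcal X}\big[r_\mu(S)+h\,n_\Pi(S)\big]-\mathbb EF(\mathcal X),\qquad\zeta:=\sqrt{\frac{8v}N}+\frac{4L^2v}h\,\mathbf 1\{h^2<32L^3v\}.$$

*Then there is a deterministic set $A$ of cells with $\mathcal X[A]\ne\emptyset$ and*

$$\mathbb EF(\mathcal X)-\mathbb EF(\mathcal X[A])+\varepsilon|A|\le\frac{2\Gamma}L+3\zeta.$$

**Proof** Let $S^*$ maximize $r_\mu$ over $\mathcal X$, with ties broken in a fixed order. For a set $T$ of cells, let $E_T$ be the event that $S^*$ meets every cell of $T$. The symbols $\mathbb P_\mu$ and $\mathbb E_\mu$ refer to $\mu$ only.

Given $\Pi$, start from $A=T=\emptyset$ and repeat the following step for as long as possible:

> Take the first cell $Q\notin A$ with $\mathbb P_\mu(S^*\text{ meets }Q\mid E_T)\ge e^{-L}$. Add it to $A$. If $Q\in\Pi$, also add it to $T$.

The final sets $A$ and $T$ depend only on $\Pi$. Whether a cell is ever taken does not depend on its own membership in $\Pi$. Therefore

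$$\mathbb E|T|=\pi\,\mathbb E|A|.\tag{6}$$

Each addition to $T$ multiplies $\mathbb P_\mu(E_T)$ by at least $e^{-L}$. At termination, a union bound shows that, given $E_T$, the super-arm $S^*$ meets a cell outside $A$ with probability at most $Me^{-L}=1/(3N)$. Let $\mathcal X'$ consist of the members of $\mathcal X[A]$ that meet every cell of $T$. Then

$$\mathbb P_\mu(S^*\in\mathcal X')\ge e^{-L|T|-1/N}.$$

In particular, $\mathcal X'$ is nonempty. On the event $\{S^*\in\mathcal X'\}$ we have $F(\mathcal X')=F(\mathcal X)$. Applying (2) to both maxima on this event gives

$$D:=\mathbb E_\mu F(\mathcal X)-\mathbb E_\mu F(\mathcal X')\le\sqrt{8vL|T|}+\sqrt{8v/N}\le\frac{h|T|}{2L}+\zeta.\tag{7}$$

For the last step there are two cases. If $h^2\ge32L^3v$, then $\sqrt{8vL}\le h/(2L)$, and $\sqrt{|T|}\le|T|$ because $|T|$ is an integer. Otherwise, the AM–GM inequality gives $\sqrt{8vL|T|}\le h|T|/(2L)+4L^2v/h$.

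Since $T\subseteq\Pi$, every member of $\mathcal X'$ receives a bonus of at least $h|T|$. Averaging over $\Pi$ and using (7),

$$\Gamma\ge\mathbb E\big[h|T|-D\big]\ge\tfrac12h\,\mathbb E|T|-\zeta.$$

By (6), $\varepsilon\,\mathbb E|A|=h\,\mathbb E|T|/(2L)$. Hence

$$\mathbb E\big[D+\varepsilon|A|\big]\le\frac{h\,\mathbb E|T|}L+\zeta\le\frac{2\Gamma}L+3\zeta.$$

Some realization of $\Pi$ does at least as well as this average. Since $\mathcal X'\subseteq\mathcal X[A]$, its set $A$ proves the lemma. ∎

Let $n_j$ be the number of rounds, among the first $N$, that GCC spends in Line 5 of stage $j$.

**Lemma 4 (Length of a stage)** *For every stage $j$ that is reached,*

$$n_j\lesssim\frac{L\,|A_j|\,\big(1+w_js_j^{-1/\nu}\big)^d}{Cs_j^2}.$$

**Proof** Let $\Sigma_{i,t}$ be the posterior covariance matrix of the payoffs in $S_t\cap\mathcal D_i$ before round $t$. Its eigenvalues lie in $[0,m]$, so $\operatorname{tr}\Sigma_{i,t}\le(m+\sigma^2)\log\det(I+\sigma^{-2}\Sigma_{i,t})$. The subsets are independent under the posterior, so every round of the stage satisfies $v_{j+1}<m\sum_i\operatorname{tr}\Sigma_{i,t}$.

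Let $K_i$ be the prior Gram matrix of all pulls in $\mathcal D_i$ during the stage, listed with repetitions. It dominates their posterior covariance matrix at the start of the stage. Summing over the rounds and using the chain rule for determinants gives

$$n_jCs_j^2\lesssim\sum_{i=1}^C\log\det(I+\sigma^{-2}K_i).\tag{8}$$

Split the cube of each cell in $A_j$ into $\lceil w_j/\ell\rceil^d$ cubes of side at most $\ell$. For each $i$, project the features $\varphi(a)$ orthogonally onto the span of the coefficients of the polynomials that Lemma 1(a) assigns to the small cubes of subset $i$. This writes $K_i=K_i'+K_i''$ with both terms positive semidefinite. All pulls lie in $A_j$, so

$$\sum_i\operatorname{rank}K_i'\lesssim|A_j|(1+w_j/\ell)^d,\qquad\operatorname{tr}K_i''\lesssim n_j\ell^{2\nu}.$$

Moreover,

$$\log\det(I+\sigma^{-2}K_i)\le\operatorname{rank}(K_i')\log(1+mN/\sigma^2)+\sigma^{-2}\operatorname{tr}K_i''.$$

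Thus (8) yields $n_jCs_j^2\lesssim L|A_j|(1+w_j/\ell)^d+n_jC\ell^{2\nu}$. Taking $\ell$ to be a small constant multiple of $s_j^{1/\nu}$ absorbs the last term into the left side. ∎

**Proof of Theorem 1** For the analysis, let the algorithm continue beyond round $N$, so that every $\mathcal X_j$ is defined. Each stage is finite, because $\mathcal S$ is finite and repeated pulls of a super-arm drive its variance to zero. At the start of stage $j$, every member of $\mathcal X_j$ has posterior variance at most $v_j$. This follows from Assumptions 1 and 2 for $j=0$, and from Line 5 afterwards.

*Elimination.* With $\hat r$ computed at the start of stage $j$, define

$$x_j:=\Big(\max_{S\in\mathcal X_j}|r_\mu(S)-\hat r(S)|-b_j\Big)_+.$$

Line 4 directly gives

$$F(\mathcal X_j[A_j])-F(\mathcal X_{j+1})\le2x_j,\qquad F(\mathcal X_{j+1})-r_\mu(S)\le4b_j+2x_j\quad\text{for }S\in\mathcal X_{j+1}.\tag{9}$$

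A centered Gaussian $Y$ of variance at most $v$ satisfies $\mathbb E(|Y|-b)_+\le\sqrt v\,e^{-b^2/(2v)}$. Since $|\mathcal S|\le(M+1)^{mC}\le e^{mCL}$, we obtain

$$\mathbb Ex_j\le\sqrt{v_j}\,e^{-mCL}\le m/N.\tag{10}$$

*Commitment.* Let $\Lambda_j:=\mathbb E[F(\mathcal S)-F(\mathcal X_j)]$. At the start of stage $j<J$, apply Lemma 3 to the posterior, with $\mathcal X=\mathcal X_j$, $v=v_j$ and $h=h_j$. The condition $h_j\ge2L\varepsilon$ holds because $s_j>\varepsilon$.

If the minimum in (5) is $\sqrt C$, then $h_j^2\ge32L^3v_j$. Otherwise, $4L^2v_j/h_j=mC\varepsilon/2$. As $\varepsilon\ge N^{-1/2}$, both cases give $\zeta\lesssim C\varepsilon$.

Now average the gain $\Gamma$ over the history, and enlarge its first maximum from $\mathcal X_j$ to $\mathcal S$. The enlarged maximum does not involve the history, so Lemma 2 applies and gives

$$\mathbb E\Gamma\le\Lambda_j+\kappa h_j\pi C=\Lambda_j+2\kappa LC\varepsilon$$

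for a constant $\kappa$. The set $A_j$ chosen in Line 3 is at least as good as the set in Lemma 3. Therefore, for a constant $\kappa'$,

$$\mathbb E\big[F(\mathcal X_j)-F(\mathcal X_j[A_j])\big]+\varepsilon\,\mathbb E|A_j|\le\frac2L\Lambda_j+\kappa'C\varepsilon.\tag{11}$$

Combining (9)–(11) gives $\Lambda_{j+1}\le(1+2/L)\Lambda_j+(\kappa'+2m)C\varepsilon$. Since $\Lambda_0=0$ and $J\le L$, this recursion and a second use of (11) yield

$$\Lambda_j\lesssim LC\varepsilon\quad(j\le J),\qquad\mathbb E|A_j|\lesssim C\quad(j<J).\tag{12}$$

*Exploration.* Let $u_j:=\min\{1/s_j,\sqrt C,s_j/\varepsilon\}\ge1$. By (5), $w_j\le\min\{1,2(h_j\sqrt L)^{1/\nu}\}$. Lemma 4 and (12) then give $\mathbb En_j\lesssim L^{1+5p/2}u_j^p/s_j^2$. Since $b_j\lesssim Cs_j\sqrt L$ and $u_j/s_j\le1/\varepsilon$,

$$b_j\,\mathbb En_j\lesssim L^{(3+5p)/2}\,C\,u_j^{p-1}/\varepsilon.$$

If $p\le1$, then $u_j^{p-1}\le1$. If $p>1$, we claim that $u_j\le u_*$. This is clear when $u_*=\sqrt C$. Otherwise $\varepsilon=u_*^{-2}$, and $u_j^2\le(1/s_j)(s_j/\varepsilon)=u_*^2$. In all cases $u_j^{p-1}\le u_*^{(p-1)_+}=N\varepsilon^2$, so

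$$b_j\,\mathbb En_j\lesssim L^{(3+5p)/2}\,CN\varepsilon.\tag{13}$$

*Summation.* By (9), a round of stage $j$ has regret at most $F(\mathcal S)-F(\mathcal X_J)+4b_j+2x_j$. A round of Line 6 obeys the same bound with $j=J-1$, and $s_{J-1}\le2\varepsilon$. Hence (10), (12) and (13) give

$$\mathcal R_N(\mathrm{GCC})\le N\Lambda_J+4Nb_{J-1}+\sum_{j<J}\big(4b_j\,\mathbb En_j+2N\,\mathbb Ex_j\big)\lesssim L^{5(1+p)/2}\,CN\varepsilon.$$

Finally, $CN\varepsilon=\Psi$. ∎

### A.3 Proof of Theorem 2

**Part (a).** Give each subset two arms $x,x'$, and allow every choice of one arm per subset. By continuity of $k$, we can place the arms so that $G_i:=(\mu_i(x)-\mu_i(x'))/2$ has variance $v\asymp1/N$ with $v\le\sigma^2/N$.

Reveal to the learner the sums $\mu_i(x)+\mu_i(x')$, which are independent of the $G_i$. Whichever arm is pulled, a round then supplies one observation of $G_i$ with noise variance $\sigma^2$. The posterior mean of $G_i$ is therefore a centered Gaussian of variance at most $v/2$ throughout. Each round has expected regret at least $\sqrt{2/\pi}\,(\sqrt v-\sqrt{v/2})$ in each subset, which proves (a). ∎

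For part (b), a super-arm selects a site in each subset according to a codeword, and then freely selects one of two variants at each site. Visiting an unfamiliar site is costly because its better variant is unknown. Staying on familiar sites is costly because the best codewords lie elsewhere.

The construction has two parameters $s,u>0$ satisfying

$$u_0\le u\le\frac{c_0\sqrt C}{\log(2C)},\qquad su\le c_0.\tag{14}$$

Here $u_0\ge1$ is a large constant, and $c_0\le\log2$ is a small constant that is fixed last. These conditions force $C$ to be large. We also set $\eta:=\chi^2/16$ and $\eta_1:=\eta/e^2$, with $\chi$ from (3).

**The arms.** Let $q:=\lfloor\nu\rfloor+1$ and $P(t):=\prod_{l=1}^q(t-l)$. There is $\delta\in(0,\frac14]$ such that, for $|y-1|\le\delta$, the equation $P(t)=P(y)$ has one root in each interval $[l-\frac14,l+\frac14]$, $l\in[q]$. Let $Y(y)\ni y$ be the set of these roots. By Newton's identities, their power sums of degree less than $q$ do not depend on $y$.

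Fix a smooth $\psi$ with $\psi(0)=1$, supported in the open ball of radius $\delta$. Let $\kappa_0^2$ be its constant in Lemma 1(b), and put

$$w:=(su)^{1/\nu},\qquad\ell:=(\kappa_0s)^{1/\nu}.$$

Let $z_1,\dots,z_K$ be the points of a maximal grid of spacing $(q+1)\ell/w$ in $[1-\delta,1+\delta]^d$. For suitable $u_0$ and $c_0$,

$$w\ge2(q+1)\ell,\qquad2(q+1)w\le1,\qquad K\ge30,\qquad K\asymp u^p.$$

In particular, $\log K\lesssim\log C$. For a *site* $\alpha\in[K]$ and a *variant* $\beta\in\{\pm1\}$, define the pattern

$$T_{\alpha\beta}:=\big\{wy+\ell y'e_1:\ y\in Y(z_{\alpha,1})\times\dots\times Y(z_{\alpha,d}),\ y'\in Y(1+\beta\delta)\big\},$$

where $e_1$ is the first coordinate vector. Each pattern consists of $q^{d+1}=m_0$ distinct points of $[0,2(q+1)w]^d$. Every $\mathcal D_i$ is a copy of the union of the patterns, so $M\le2m_0KC$.

Call $x_{\alpha\beta}:=wz_\alpha+\ell(1+\beta\delta)e_1$ the *key arm* of $T_{\alpha\beta}$. It belongs to no other pattern, and it is at distance at least $2\delta\ell$ from every other arm. For arms built on the node $wz_\alpha$, this follows from the location of the roots. Every other node $wy$ is at distance at least $(q+1)\ell$ from $wz_\alpha$, while the offsets $\ell y'e_1$ differ by less than $q\ell$.

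**The payoffs.** By Lemma 1(b), the bumps $f_{\alpha\beta}:=s\,\psi((\cdot-x_{\alpha\beta})/\ell)$ satisfy $\|\sum c_{\alpha\beta}f_{\alpha\beta}\|_k^2\le\sum c_{\alpha\beta}^2$. By duality, $\sum\langle f_{\alpha\beta},f\rangle_k^2\le\|f\|_k^2$ for every $f$. Hence the kernel $k(x,x')-\sum f_{\alpha\beta}(x)f_{\alpha\beta}(x')$ is positive semidefinite. On $\mathcal D_i$, we may therefore realize the prior as

$$\mu_i=\mu_i^0+s\sum_{\alpha,\beta}\xi_{i\alpha\beta}\,\mathbf 1_{\{x_{\alpha\beta}\}},\tag{15}$$

where the $\mu_i^0$ are centered Gaussian, the $\xi_{i\alpha\beta}$ are standard normal, and all of these are independent.

Let $\rho_{i\alpha\beta}:=\sum_{x\in T_{\alpha\beta}}\mu_i(x)$, and define

$$G_{i\alpha}:=\frac{\rho_{i\alpha+}-\rho_{i\alpha-}}2,\quad V_{i\alpha}:=\max_\beta\rho_{i\alpha\beta},\quad Z_{i\alpha}:=\frac s2(\xi_{i\alpha+}+\xi_{i\alpha-}),\quad U_{i\alpha}:=V_{i\alpha}-Z_{i\alpha}.$$

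Let $\mathcal G_0$ be generated by all the $\mu_i^0$ and all the differences $\xi_{i\alpha+}-\xi_{i\alpha-}$. The variables $G_{i\alpha}$ and $U_{i\alpha}$ are $\mathcal G_0$-measurable. The $Z_{i\alpha}$ are i.i.d. $\mathcal N(0,s^2/2)$ and independent of $\mathcal G_0$. For a word $\omega\in[K]^C$, put $V(\omega):=\sum_iV_{i\omega_i}$, and define $U(\omega)$ and $Z(\omega)$ likewise.

Because the power sums agree, a polynomial of degree less than $q$ has the same sum over the two variants attached to any node $wy$. Applying Lemma 1(a) on a cube of side $(q+1)\ell$ at each node gives

$$\mathbb EG_{i\alpha}^2\lesssim s^2.\tag{16}$$

Such a polynomial also has the same sum over all patterns, since the sum of each monomial in $(y,y')$ factorizes into power sums. Lemma 1(a) on $[0,2(q+1)w]^d$ thus gives $\mathbb E(\rho_{i\alpha\beta}-\rho_{i\alpha'\beta'})^2\lesssim(su)^2$. The usual bound on Gaussian maxima, applied in each subset to these differences and to the $Z_{i\alpha}$, shows that

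$$\Omega:=\max_{\omega\in[K]^C}U(\omega)-\min_{\omega\in[K]^C}U(\omega)\quad\text{satisfies}\quad\mathbb E\Omega\lesssim Csu\sqrt{\log C}.\tag{17}$$

**The constraints.** For $B\subseteq[C]\times[K]$, call a word $\omega$ *$B$-heavy* if $(i,\omega_i)\in B$ for at least $\eta C$ indices $i$. Let $K':=\lceil2K/\eta\rceil$.

**Lemma 5 (The code)** *There is a constant $\kappa_1$ with the following property. If $\log C\le H\le\eta C/8$ and $r:=\lceil e^H\rceil$, then some $\mathcal W\subseteq[K]^C$ with $|\mathcal W|\ge r$ satisfies:*

*(i) Distinct words of $\mathcal W$ differ in at least $C/2$ positions.*

*(ii) If $|B|\le\eta_1CK$, fewer than $K'$ words of $\mathcal W$ are $B$-heavy.*

*(iii) $\mathbb E[U_{(1)}-U_{(r)}]\le\kappa_1suH\sqrt{\log C}$, where $U_{(l)}$ is the $l$-th largest value of $U$ on $\mathcal W$.*

**Proof** Draw $n=\lfloor e^{\eta C/2}\rfloor$ independent uniform words. Two given words agree in more than $C/2$ positions with probability at most $2^CK^{-C/2}\le e^{-C}$. So (i) fails with probability less than $1/2$.

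For a fixed $B$ with $|B|\le\eta_1CK$, Chernoff's bound shows that a uniform word is $B$-heavy with probability at most $(e\eta_1/\eta)^{\eta C}=e^{-\eta C}$. So (ii) fails with probability at most

$$2^{CK}(ne^{-\eta C})^{K'}\le(2/e)^{CK}<1/2.$$

Fix a code of size $n$ with both properties. All its subsets inherit them.

Let $\bar\jmath:=\lfloor\eta C/(8H)\rfloor\ge\eta C/(16H)$. Since $\log r\le2H$, we have $r^{2\bar\jmath}\le n$. Order the code uniformly at random, let $\mathcal W_j$ be its first $r^{2j}$ words, and put $a_j:=\mathbb E\max_{\mathcal W_j}U$. Then $a_{\bar\jmath}-a_0\le\mathbb E\Omega$. By (17), some $j<\bar\jmath$ has $a_{j+1}-a_j\lesssim suH\sqrt{\log C}$.

Given $U$ and $\mathcal W_{j+1}$, the set $\mathcal W_j$ is a uniform subset of density $r^{-2}$. It contains one of the $r-1$ best words of $\mathcal W_{j+1}$ with probability at most $1/r$. Otherwise its maximum is at most the $r$-th largest value on $\mathcal W_{j+1}$. Hence, for the random code $\mathcal W_{j+1}$,

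$$\mathbb E[U_{(1)}-U_{(r)}]\le a_{j+1}-a_j+\mathbb E\Omega/r\lesssim suH\sqrt{\log C},$$

where we used $r\ge C$. Some realization of $\mathcal W_{j+1}$ satisfies (iii). ∎

Now set

$$c_1:=\min\Big\{\frac\eta8,\Big(\frac\chi{20\kappa_1}\Big)^2\Big\},\quad H:=\frac{c_1C}{u^2\log C},\quad\varsigma:=s\sqrt C,\quad\Delta:=\frac{\chi\varsigma\sqrt H}8\asymp\frac{Cs}{u\sqrt{\log C}}.$$

By (14), $(c_1/c_0^2)\log C\le H\le\eta C/8$. Thus Lemma 5 applies when $c_0$ is small, and $\Delta\le Cs$.

A super-arm consists of the patterns $T_{\omega_i\beta_i}\subseteq\mathcal D_i$, for a word $\omega\in\mathcal W$ and arbitrary signs $\beta\in\{\pm1\}^C$. Write $(\omega^t,\beta^t)$ for the choice at round $t$, and let $V^*:=\max_{\mathcal W}V$. The regret of that round is the sum of two nonnegative terms:

$$\big[V^*-V(\omega^t)\big]+\sum_{i=1}^C\big(|G_{i\omega_i^t}|-\beta_i^tG_{i\omega_i^t}\big).\tag{18}$$

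**The cost of unfamiliar sites.** Fix any policy. Let $n_0:=\lfloor\eta\sigma^2/s^2\rfloor$, which satisfies $n_0\ge1$ and $n_0\asymp s^{-2}$ for small $c_0$. A pair $(i,\alpha)$ is *used* at round $t$ if $\omega_i^t=\alpha$.

Let $B_t^\circ$ be the set of pairs with $|\mathbb E[G_{i\alpha}\mid\mathcal H_{t'}]|\ge\kappa_2s$ for some $t'\le t$. By (16) and Doob's maximal inequality, we can fix the constant $\kappa_2$ so that

$$\mathbb E|B_N^\circ|\le\eta_1CK/40.\tag{19}$$

Let $B_t$ consist of $B_t^\circ$ and of the pairs used at least $n_0$ times in the first $t$ rounds. These sets increase with $t$, they are determined by the history, and $B_0=\emptyset$. Define

$$\Phi:=\#\{(t,i):t\le N,\ (i,\omega_i^t)\notin B_{t-1}\}.$$

Every pair in $B_N\setminus B_N^\circ$ contributes $n_0$ to $\Phi$, so

$$|B_N|\le|B_N^\circ|+\Phi/n_0.\tag{20}$$

Suppose that $(i,\alpha)\notin B_{t-1}$. Given $\mathcal H_{t-1}$, the variable $G_{i\alpha}$ is Gaussian with mean at most $\kappa_2s$ in absolute value. Its variance is at least $s^2/4$. Indeed, even after also revealing $\mu_i^0$, the variables $\xi_{i\alpha\pm}$ are independent with variances at least $(1+n_0s^2/\sigma^2)^{-1}\ge1/2$. Thus, for either sign $\beta$ and a standard normal $\xi$,

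$$\mathbb E\big[|G_{i\alpha}|-\beta G_{i\alpha}\mid\mathcal H_{t-1}\big]\ge2s\,\mathbb E(\xi/2-\kappa_2)_+\gtrsim s.$$

The choice at round $t$ is independent of $\mu$ given $\mathcal H_{t-1}$. The second term of (18) therefore gives

$$\mathcal R_N(\mathfrak U)\gtrsim s\,\mathbb E\Phi.\tag{21}$$

**The cost of familiar sites.** The next lemma holds even though the policy chooses adaptively which sites to learn.

**Lemma 6** *For every policy, with probability at least $3/4$, either $|B_N|>\eta_1CK$ or every $B_N$-heavy word $\omega\in\mathcal W$ has $V(\omega)\le V^*-\Delta$.*

**Proof** List $\mathcal W$ as $\omega^{(1)},\omega^{(2)},\dots$ in decreasing order of $U$. Define the $\mathcal G_0$-measurable convex function

$$g(x):=\max_l\big[U_{(l)}+x\varsigma\sqrt{\log l}\big].$$

*Step 1: the optimum is large.* For every $l$, we have $V^*\ge U_{(l)}+\max_{l'\le l}Z(\omega^{(l')})$. By Lemma 5(i) and (3), $\mathbb E[V^*\mid\mathcal G_0]\ge g(\chi)$. The conditional variance of $V^*$ is at most $\varsigma^2/2$. By Chebyshev's inequality, except with probability $1/18$,

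$$V^*\ge g(\chi)-3\varsigma.\tag{22}$$

*Step 2: little is known about a word when it becomes heavy.* Let $\mathcal G_t$ be generated by $\mathcal G_0$ and $\mathcal H_t$. By (15), given $\mathcal G_0$, each use of $(i,\alpha)$ provides exactly one observation of $Z_{i\alpha}$ with noise variance $\sigma^2$. After at most $n_0$ uses, its conditional variance has dropped by at most $n_0s^4/(4\sigma^2)\le\eta s^2/4$.

Let $X_t(\omega):=\mathbb E[Z(\omega)\mid\mathcal G_t]$, and let $Q_t(\omega)$ be the drop in the conditional variance of $Z(\omega)$ up to round $t$. Given $\mathcal G_{t-1}$ and $S_t$, the increment of $X_t(\omega)$ is centered Gaussian with variance $Q_t(\omega)-Q_{t-1}(\omega)$. Hence $\exp(\theta X_t(\omega)-\theta^2Q_t(\omega)/2)$ is a martingale of mean one for every $\theta$.

Let $\tau_\omega$ be the first $t$ at which $\omega$ is $B_t$-heavy, or $N$ if there is none. Fewer than $\eta C$ pairs of $\omega$ lie in $B_{\tau_\omega-1}$. Each of its other pairs has been used at most $n_0$ times by round $\tau_\omega$. Therefore

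$$Q_{\tau_\omega}(\omega)\le\eta C\cdot s^2/2+C\cdot\eta s^2/4\le\eta\varsigma^2.$$

Optional stopping gives $\mathbb P(X_{\tau_\omega}(\omega)\ge x\mid\mathcal G_0)\le e^{-x^2/(2\eta\varsigma^2)}$. For $\omega=\omega^{(l)}$, take $x=\varsigma\sqrt{4\eta\log l+8\eta}$, and recall that $\eta=\chi^2/16$. Except with probability $e^{-4}\sum_ll^{-2}<1/30$,

$$X_{\tau_\omega}(\omega)\le\tfrac\chi2\,\varsigma\sqrt{\log l}+\varsigma\qquad\text{for all }l\text{ and }\omega=\omega^{(l)}.\tag{23}$$

*Step 3: few words become heavy, so none is much better than it looked.* Enumerate the words in the order in which they become heavy, breaking ties in a fixed order. If the $n$-th word $\omega$ exists, it is identified at a stopping time. Conditionally on the information at that time, $Z(\omega)-X_{\tau_\omega}(\omega)$ is centered Gaussian with variance at most $\varsigma^2/2$. Except with probability $1/50$, all of the first $K'$ words thus satisfy

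$$Z(\omega)-X_{\tau_\omega}(\omega)\le\varsigma\sqrt{\log(50K')}.\tag{24}$$

If $|B_N|\le\eta_1CK$, Lemma 5(ii) shows that these words include every $B_N$-heavy word. By (23) and (24), each such word has

$$V(\omega)\le g(\chi/2)+\varsigma+\varsigma\sqrt{\log(50K')}.\tag{25}$$

*Step 4: comparison.* By Lemma 5(iii), Markov's inequality and the choice of $c_1$, except with probability $1/10$,

$$U_{(1)}-U_{(r)}\le10\kappa_1suH\sqrt{\log C}\le\tfrac12\chi\varsigma\sqrt H.$$

Since $g(0)=U_{(1)}$ and $\log r\ge H$, this gives $g(\chi)-g(0)\ge\frac12\chi\varsigma\sqrt H$. By convexity,

$$g(\chi)-g(\chi/2)\ge\tfrac12\big(g(\chi)-g(0)\big)\ge2\Delta.$$

Together with (22) and (25), this yields

$$V^*-V(\omega)\ge2\Delta-\varsigma\big(4+\sqrt{\log(50K')}\big)\ge\Delta.$$

The last inequality holds for small $c_0$, because $\log(50K')\lesssim\log C$ and $H\ge(c_1/c_0^2)\log C$. The four failure probabilities sum to less than $1/4$. ∎

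**Proof of part (b)** We first show that, under (14), every policy satisfies

$$\mathcal R_N(\mathfrak U)\gtrsim\min\{CK/s,\ N\Delta\}.\tag{26}$$

If $\mathbb E\Phi>\eta_1CKn_0/40$, this follows from (21). Otherwise, (19), (20) and Markov's inequality give $\mathbb P(|B_N|>\eta_1CK)\le1/20$. By Lemma 6, with probability at least $0.7$, every $B_N$-heavy word is at least $\Delta$ below the optimum.

A round whose word is not $B_N$-heavy contributes at least $(1-\eta)C\ge C/2$ to $\Phi$. So there are at most $2\Phi/C$ such rounds, and the first term of (18) gives

$$\mathcal R_N(\mathfrak U)\ge\Delta\big(0.7N-2\,\mathbb E\Phi/C\big)\ge0.7N\Delta-2s\,\mathbb E\Phi.$$

Combined with (21), this proves (26).

Now let $p>1$, and choose

$$u:=\min\Big\{\frac{c_0\sqrt C}{\log(2C)},\ N^{1/(p+3)}\Big\}\ge\frac{c_0u_*}{\log(2C)},\qquad s:=\frac{c_0u^{(p+1)/2}}{\sqrt N}.$$

If $u<u_0$, then $u_*\lesssim\log(2C)$, and part (a) already gives the claim. Otherwise (14) holds and $M\lesssim Cu^p\le CN$. By (26),

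$$\mathcal R_N(\mathfrak U)\gtrsim C\min\Big\{\frac{u^p}s,\ \frac{Ns}{u\sqrt{\log C}}\Big\}\gtrsim\frac{C\sqrt N\,u^{(p-1)/2}}{\sqrt{\log C}}\gtrsim\frac\Psi{\log^{p/2}(2C)}.\qquad\blacksquare$$

### A.4 Proof of Theorem 3

The construction of Appendix A.3, including (19)–(21) and Lemma 6, is valid for every $p>0$. We use it with

$$u:=\min\Big\{\frac{c_0\sqrt C}{\log(2C)},\ N^{1/(p+2)}\Big\},\qquad s:=\frac{c_2u^{p/2}}{\sqrt N},$$

where $c_2\le c_0$ is a small constant. It suffices to find a problem on which $\mathcal R_N(\mathrm{TS})\gtrsim C\sqrt N\,u^{p/2}$. If $u<u_0$, Theorem 2(a) provides one. Otherwise (14) holds and $M\lesssim CN$.

Since $K\asymp u^p$ and $n_0\asymp s^{-2}$, we can fix $c_2$ so that $N/n_0\le\eta_1K/2$. As $\Phi\le CN$, inequalities (19) and (20) give

$$\mathbb P(|B_N|>\eta_1CK)\le\mathbb P(|B_N^\circ|>\eta_1CK/2)\le1/20.$$

The optimal super-arm is almost surely unique, because $k$ is strictly positive definite. By Lemma 6, with probability at least $0.7$, its word $\omega^*$ is not $B_N$-heavy. In that case it is not $B_{t-1}$-heavy for any $t\le N$.

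Under TS, the words $\omega^t$ and $\omega^*$ have the same law given $\mathcal H_{t-1}$, and $B_{t-1}$ is determined by $\mathcal H_{t-1}$. So, at every round, $\omega^t$ fails to be $B_{t-1}$-heavy with probability at least $0.7$. It follows that $\mathbb E\Phi\ge0.35\,CN$, and (21) gives

$$\mathcal R_N(\mathrm{TS})\gtrsim sCN\asymp C\sqrt N\,u^{p/2}.\qquad\blacksquare$$
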